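# Correlated Categories Can Give Bandit-BO Nearly Linear Regret at Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functions with categorical and continuous inputs often take correlated values in different categories. Bandit-BO (Nguyen et al. 2020) optimizes such functions by Thompson sampling with a separate Gaussian process for each category. We show that its sub-linear Bayesian regret bound cannot be extended to correlated categories with constants polynomial in the problem parameters, even if every category's prior is exactly correct. For each correlation $\rho\in(0,1)$ and each large horizon $T$, we construct a smooth kernel on $[0,1]$ for which the regret is $T^{1-o(1)}$. The instance depends on $T$. The number of categories and the inverse noise level are $T^{o(1)}$, and the information gain of each category is polylogarithmic. With $\rho=0$, the same instance has regret at most $T^{1/2+o(1)}$. We also prove that choosing the continuous input by GP-UCB restores the bound, up to logarithms, under the usual smoothness and information-gain assumptions and arbitrary dependence between categories.

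## 1 Introduction

Bayesian optimization (BO) is often applied to a choice among $C$ categories, each with its own continuous inputs. A typical case is the selection of a learning model together with its hyper-parameters. Bandit-BO (Nguyen et al. 2020) fits one Gaussian process (GP) per category, draws one sample from each posterior, and evaluates the best point of the best sample. When the information gain of each category is $O(T^\alpha)$, its stated Bayesian regret is $O(\sqrt{CT^{1+\alpha}\log T})$.

The assumptions behind this bound describe each category separately. Its proof also needs the categories to be independent, because it treats the selected category as a posterior draw of the optimal one. Nguyen et al. note that categories may be correlated, and they suggest a multi-task GP with a Hamming kernel as a model for this. They leave the correlation out of the algorithm for the sake of generality. We ask whether the guarantee survives that decision.

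One might expect it to. Each GP has the correct prior and likelihood, and it receives observations of its own category only. Ignoring correlation therefore seems only to discard some information. The known failure of linear Thompson sampling (Hamidi and Bayati 2020) does not apply, because there the reward distribution of individual actions is modeled incorrectly.

We show that the guarantee can nevertheless fail. A category's sample is evaluated only if it beats the other samples. The other categories therefore influence which points it evaluates. Under correlation, this choice depends on function values that the category has not observed, and its posterior becomes biased.

Our contributions are as follows:

- **A lower bound.** For every $\rho\in(0,1)$ and every large $T$, there is a Hamming-kernel instance on which Bandit-BO has regret $T^{1-o(1)}$. It uses a specially constructed kernel, $T^{o(1)}$ categories and noise level $T^{-o(1)}$ (Theorem 3).
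- **A repair.** Selecting the category by Thompson sampling and the point by GP-UCB gives regret $\tilde O(\sqrt{C^{1-\alpha}T^{1+\alpha}})$. This needs only the per-category Assumptions 1 and 2 below (Theorem 4).

## 2 Related Background

### 2.1 Bayesian Optimization

For a kernel $k$ and noise variance $\sigma^2$, the maximum information gain $\gamma_t$ is the maximum of $\frac12\log\det(I+\sigma^{-2}G)$ over Gram matrices $G$ of $t$ points. GP-UCB evaluates a maximizer of the posterior mean plus a multiple of the posterior standard deviation.

We use two known facts, both for $k(x,x)\le1$ and $\sigma\le1$:

- The posterior variances at $t$ successively evaluated points sum to at most $3\gamma_t$ (Srinivas et al. 2012).
- Thompson sampling (TS) with the correct Gaussian prior on a finite set $\mathcal A$ has Bayesian regret $O(1+\sqrt{T\gamma_T\log(T|\mathcal A|)})$ (Russo and Van Roy 2014).

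Sharper results for standard kernels also assume a correct prior (Takeno and Iwazaki 2026).

### 2.2 Thompson Sampling with a Misspecified Prior

Simchowitz et al. (2021) bound the effect of a wrong prior by $\tilde O(T^2)$ times its total variation error. This is uninformative at a fixed correlation. Phan, Abbasi-Yadkori, and Domke (2019) obtain linear regret from approximate posteriors.

The closest work is that of Hamidi and Bayati (2020). They stack many slightly biased blocks and place a good action along the sum of the biases. We borrow this device. They also observe that an informed adversary who controls the action sets can invalidate the posterior. Our action set is fixed and the model of every category is correct. The bias comes from the competition between categories, which makes the design non-ignorable in the sense of Rubin (1976).

Our upper bound adapts the waiting-time argument of Agrawal and Goyal (2013).

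## 3 The Proposed Construction

### 3.1 Problem Definition

Category $c\in\{1,\dots,C\}$ has a compact domain $\mathcal X_c\subset[0,1]^d$ and a function $f_c\sim\mathrm{GP}(0,k_c)$, where $k_c$ is continuous and $k_c(x,x)\le1$. In round $t$ we observe $f_{c_t}(x_t)+\epsilon_t$, with independent $\epsilon_t\sim\mathcal N(0,\sigma^2)$ and $0<\sigma\le1$. With $f^*=\max_{c,x}f_c(x)$,
$$\mathrm{BayesRegret}(T)=\mathbb E\sum_{t=1}^T\big[f^*-f_{c_t}(x_t)\big].$$

In each round, sequential Bandit-BO draws independent samples $\tilde f_c$, each from the GP posterior given the data of category $c$. It evaluates a maximizer of $\tilde f_c(x)$ over $(c,x)$. Ties may be broken arbitrarily.

We use the assumptions of Nguyen et al. in the following uniform form.

**Assumption 1.** For some $r\ge e$ and $s>0$, and for all $c$ and $\lambda>0$, the function $f_c$ is $\lambda$-Lipschitz for $\|\cdot\|_\infty$ with probability at least $1-re^{-\lambda^2/s^2}$.

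**Assumption 2.** For some $\Gamma\ge1$ and $0\le\alpha<1$, every category has $\gamma_t\le\Gamma t^\alpha$ for all $t\ge1$.

For the lower bound, the true prior is the multi-task GP (Bonilla, Chai, and Williams 2008) with a Hamming kernel:
$$\mathrm{Cov}\big(f_c(x),f_{c'}(x')\big)=\big(\rho+(1-\rho)\mathbf 1\{c=c'\}\big)\,k(x,x').\tag{1}$$
Bandit-BO is given the correct $k$ and $\sigma$.

### 3.2 The Kernel

Fix $\rho\in(0,1)$. Throughout the lower bound, $T$ is sufficiently large and constants may depend on $\rho$. Let $Q$ be the standard normal upper tail, and set
$$C=\big\lceil e^{(\log T)^{1/5}}\big\rceil,\qquad \sigma=e^{-(\log T)^{0.99}}.\tag{2}$$
The remaining parameters are
$$\begin{gathered}
L=\log C,\quad K=\lceil L^5\log^3L\rceil,\quad n=4K+3,\quad z=\sqrt{2L},\quad h=\rho z/4,\\
R=L^2,\quad M=L^{3/4},\quad \delta=L^{-3/10},\quad \eta=1/\log L,\quad a=\log^2L,\quad \Delta=\rho/10,\\
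v_0=L^{-2/5},\quad v_1=L^{1/4},\quad v_2=L^{2/5},\quad N=C\,Q\big(a/\sqrt{1-\rho}\big),\quad z'=Q^{-1}(1/N),\\
\omega_i=\frac1{K^4L}\Big(\frac{h-v_2}{h+v_2}\Big)^{i-1}\qquad(1\le i\le K).
\end{gathered}$$

Let $g=(\xi,\xi',\zeta,(u_i,\theta_i,w_i)_{i\le K})$ be a standard Gaussian vector, and put
$$b_i=\sqrt{1-\eta^2}\,u_i-\eta\theta_i,\qquad \vartheta=K^{-1/2}\sum_i\theta_i.$$
We define $n$ *sites*. The *value* of a site is its amplitude times its *score*.

| Site | Amplitude | Score |
|---|---|---|
| $\mathsf S,\ \mathsf S'$ | $1$ | $-\xi,\ \ -\xi'$ |
| $\mathsf H$ | $K^{-2}$ | $\zeta+\vartheta-\sqrt6\,z\,(\xi+\xi')/(6R)$ |
| $\mathsf P_i$ | $K^{-4}$ | $u_i-(z-h)\,\xi/R$ |
| $\mathsf D_i$ | $\omega_i$ | $w_i+\delta u_i-(z-h+\delta a)\,\xi/R$ |
| $\mathsf A_i$ | $\omega_i$ | $u_i-(z-h)\,\xi'/R$ |
| $\mathsf B_i$ | $M\omega_i$ | $b_i-(z'-h/M)\,\xi'/R$ |

We call the subtracted multiples of $\xi$ and $\xi'$ the *offsets*.

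Give the sites disjoint subintervals of $[0,1]$, of length $1/4$ for $\mathsf S,\mathsf S'$ and $1/(2n)$ for the others. Fix a smooth nonnegative bump with a unique maximum, equal to $1$. On each subinterval place a rescaled copy of the bump, multiplied by the site's value. The sum is a centered GP, and $k$ is its kernel.

Almost surely, Bandit-BO evaluates either the peak of a site with positive sampled value or a *null point*, where all bumps vanish. Null points give no information.

To realize (1), category $c$ uses $g_c=\bar g+\check g_c$. The shared part $\bar g\sim\mathcal N(0,\rho I)$ and the private parts $\check g_c\sim\mathcal N(0,(1-\rho)I)$ are independent. We call category $1$ the *target* and the others *blockers*.

**How the example works.** On the event defined below, the offsets confine the blockers to $\mathsf P_i,\mathsf D_i$ and the target to $\mathsf A_i,\mathsf B_i$ for a long initial period. The blockers learn $u_i$ from $\mathsf P_i$.

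If the shared part $\bar u_i$ is clearly positive, many blockers become optimistic about $\mathsf D_i$. The winning sample then stays at a level that $\mathsf B_i$ can reach and $\mathsf A_i$ cannot. If $\bar u_i$ is clearly negative, the level drops quickly and $\mathsf A_i$ is evaluated first. Either evaluation makes the other site unattractive.

The target thus sees $b_i$ mainly when $\bar u_i>0$, and on average it underestimates $\theta_i$. The $K$ errors add up at $\mathsf H$, which is the optimum.

### 3.3 Lower Bound Analysis

Call blocker $c$ *loud* for $i$ if $u_{c,i}\ge a+2v_0/\delta$, and *quiet* for $i$ if $u_{c,i}\le a-2v_0/\delta$. Let
$$X_i=b_{1,i}\mathbf 1\{\bar u_i\ge\Delta\}-|b_{1,i}|\mathbf 1\{|\bar u_i|<\Delta\}.$$
Let $\mathcal E$ be the event that all of the following hold.

- **(E1)** Coordinatewise, $(\xi_c,\xi_c')$ is within $2z$ of $(R,5R)$ for blockers and within $2z$ of $(5R,R)$ for the target. The true score of $\mathsf H$ lies in $[L/2,2L]$ for blockers and in $[3L,5L]$ for the target.
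- **(E2)** All of $|u_{c,i}|,|\theta_{c,i}|,|w_{c,i}|,|b_{c,i}|$ are at most $(1-\rho/3)z$.
- **(E3)** If $\bar u_i\ge\Delta$, at least $n^4N$ blockers are loud for $i$. If $\bar u_i\le-\Delta$, all but at most $n^{-4}N$ blockers are quiet for $i$.
- **(E4)** $\sum_{i\le j}X_i\ge j\sqrt\rho/4-\sqrt K/\eta$ for all $j\le K$.
- **(E5)** $|\epsilon_t|\le K\sigma$ for all $t\le T$.

**Lemma 1 (Probability of $\mathcal E$).** $\mathbb P(\mathcal E)\ge e^{-O(L^4)}$.

**Lemma 2 (The optimum is missed).** Fix any Gaussian vectors and noise values in $\mathcal E$. With probability at least an absolute constant $c_0>0$ over its own sampling, Bandit-BO does not evaluate the target's site $\mathsf H$ in the first $T$ rounds.

Both lemmas are proved in the supplementary material. They give our main result.

**Theorem 3 (Lower bound for correlated categories).** For every $\rho\in(0,1)$ and all sufficiently large $T$, take $C$ and $\sigma$ from (2). The kernel $k$ is smooth and has $k(x,x)\le1$. It satisfies Assumption 1 with absolute constants, and Assumption 2 for every $\alpha\in(0,1)$ with $\Gamma=(\log T)^2/\alpha$. Under the prior (1), sequential Bandit-BO has
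$$\mathrm{BayesRegret}(T)\ge T\,e^{-(\log T)^{0.9}}.$$

*Proof.* The scores of $\mathsf S,\mathsf S'$ have variance $1$. The other scores have variance at most $3$ and amplitude at most $K^{-2}$. Hence $k(x,x)\le1$.

The Lipschitz constant is at most a constant times the largest of $|\xi|$, $|\xi'|$ and $nK^{-2}\max|\text{score}|$. Since $nK^{-2}=O(1/n)$, a union bound gives Assumption 1.

The kernel has rank at most $3K+3$, so
$$\gamma_t\le\tfrac{3K+3}{2}\log(1+t/\sigma^2)\le(\log T)^2\log(et)\le(\log T)^2t^\alpha/\alpha.$$

On $\mathcal E$, every site other than $\mathsf H$ has a negative true value. By (E1), each round that misses the target's $\mathsf H$ costs at least $LK^{-2}$. Lemmas 1 and 2 give regret at least $c_0TLK^{-2}e^{-O(L^4)}$. Finally, $L^4=O((\log T)^{0.8})$. ∎

**Role of the correlation.** If $\rho=0$, Bandit-BO is exact TS on $Cn$ sites and one null action. The bound of Russo and Van Roy then gives regret at most $T^{1/2+o(1)}$ for the same $k$, $C$ and $\sigma$. That bound also holds at every $\rho$ for TS that uses the prior (1).

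In contrast, fix any $\rho\in(0,1)$ and $\kappa>0$. Theorem 3 excludes every bound of the form $\mathrm{poly}(C,1/\sigma,\gamma_T)\,T^{1-\kappa}$ for Bandit-BO that is uniform over kernels satisfying the assumptions.

### 3.4 Convergence Analysis of a Repaired Algorithm

The bias arises because the winning sample chooses both the category and the point. Consider the variant that selects $c_t$ as before and then takes $x_t$ to maximize $\mu(x)+\sqrt\Lambda\,\mathrm{sd}(x)$. Here $\mu$ and $\mathrm{sd}$ are the posterior mean and standard deviation in category $c_t$. Nguyen et al. mention the use of GP-UCB in a footnote, without an analysis.

For a known horizon $T\ge2$, set
$$q=(CT)^{-4},\qquad\lambda=s\sqrt{\log(r/q)},\qquad\Lambda=2\log\big(2T(1+\lambda T)^d/q\big).$$

**Theorem 4 (Upper bound under arbitrary dependence).** Let the functions $f_c\sim\mathrm{GP}(0,k_c)$ have any joint law. Under Assumptions 1 and 2, this variant satisfies
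$$\mathrm{BayesRegret}(T)\le20\sqrt{\Lambda\Gamma\,(C\log(eT))^{1-\alpha}\,T^{1+\alpha}}+O(1),$$
where the last term depends only on $r$ and $s$.

The proof is in the supplementary material. On the instances of Theorem 3, letting $\alpha$ tend slowly to zero gives regret at most $T^{1/2+o(1)}$.

## 4 Discussion

Fitting a correct model to each category is not enough for a regret guarantee. In the repaired algorithm, the other categories decide when a category is evaluated, but they do not affect the sequence of points that it evaluates. Each category's posterior is then valid along its own sequence, whatever the dependence.

Theorem 3 is a worst-case result, and its constants require very large horizons. Its kernel depends on $T$, so it does not refute an asymptotic bound whose constant may depend arbitrarily on the instance. It also leaves open the cases of a fixed signal-to-noise ratio, a bounded number of categories, and squared exponential or Matérn kernels.

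## 5 Conclusion

We have shown that the regret bound of Bandit-BO has no extension, with constants polynomial in the problem parameters, to any Hamming correlation $\rho\in(0,1)$. The cause is a selection bias created by the competition between posterior samples. Choosing the continuous input by GP-UCB removes this bias and recovers the bound, up to logarithms, for every joint law satisfying the per-category assumptions.

## References

Agrawal, S., and Goyal, N. 2013. Further optimal regret bounds for Thompson sampling. In *AISTATS*.

Bonilla, E. V.; Chai, K. M.; and Williams, C. 2008. Multi-task Gaussian process prediction. In *NIPS*.

Hamidi, N., and Bayati, M. 2020. On frequentist regret of linear Thompson sampling. arXiv:2006.06790.

Nguyen, D.; Gupta, S.; Rana, S.; Shilton, A.; and Venkatesh, S. 2020. Bayesian optimization for categorical and category-specific continuous inputs. In *AAAI*. arXiv:1911.12473.

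Phan, M.; Abbasi-Yadkori, Y.; and Domke, J. 2019. Thompson sampling and approximate inference. In *NeurIPS*.

Rubin, D. B. 1976. Inference and missing data. *Biometrika* 63(3):581–592.

Russo, D., and Van Roy, B. 2014. Learning to optimize via posterior sampling. *Mathematics of Operations Research* 39(4):1221–1243.

Simchowitz, M.; Tosh, C.; Krishnamurthy, A.; Hsu, D.; Lykouris, T.; Dudík, M.; and Schapire, R. E. 2021. Bayesian decision-making under misspecified priors with applications to meta-learning. arXiv:2107.01509.

Srinivas, N.; Krause, A.; Kakade, S.; and Seeger, M. 2012. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Transactions on Information Theory* 58(5):3250–3265.

Takeno, S., and Iwazaki, S. 2026. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276.

# Supplementary Material

## A Theoretical Analysis

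Put $\beta=L^{1/10}$, so that $zv_0=\sqrt2\beta$. We use the standard estimates
$$Q(x+y)\le e^{-xy}Q(x)\quad(x,y\ge0),\qquad Q(x)\sim\frac{e^{-x^2/2}}{x\sqrt{2\pi}}\quad(x\to\infty).\tag{3}$$
They give $\log(C/N)=\Theta(\log^4L)$ and $z'=z+o(v_0)$. Thus $C/N$ exceeds every fixed power of $n$, while $C/N=e^{o(\beta)}$. Also $TCn\,e^{-K}\to0$.

### A.1 Proof of Lemma 1 (Probability of $\mathcal E$)

Require $\bar\xi,\bar\xi',\bar\zeta,\check\xi_1,\check\xi_1',\check\zeta_1$ to lie within $1$ of $R,5R,L,4R,-4R,3L$, respectively. This has probability $e^{-O(L^4)}$. All further requirements are independent of these six variables. We show that they hold with probability $1-o(1)$.

*Conditions (E1), (E2) and (E5).* Consider all other coordinates, together with the $b_i$ and $\vartheta$. By a union bound, with probability $1-o(1)$ their shared parts are at most $\log L$ in absolute value, and their private parts are at most $\sqrt{1-\rho}\,(z+1)$. Since $\sqrt{1-\rho}\le1-\rho/2$, this gives (E1) and (E2). Another union bound gives (E5).

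*Condition (E3).* We have $2v_0/\delta\le\Delta/2$ and $e^{a\Delta/3}\ge n^7$. Given $\bar u_i$, the blockers are independent. By (3), each is loud with probability at least $n^7N/C$ when $\bar u_i\ge\Delta$. Each fails to be quiet with probability at most $n^{-7}N/C$ when $\bar u_i\le-\Delta$. Chebyshev's and Markov's inequalities bound the failure probability for each $i$ by $O(n^{-3})$.

*Condition (E4).* The $X_i$ are i.i.d. with $\mathbb EX_i^2\le1$. Since $\mathbb E[b_{1,i}\mid\bar u_i]=\sqrt{1-\eta^2}\,\bar u_i$, the first term of $X_i$ has mean at least $0.39\sqrt\rho$. The subtracted term has mean at most $1.1\,\mathbb P(|\bar u_i|<\Delta)\le0.09\sqrt\rho$. Kolmogorov's maximal inequality gives (E4) with probability at least $1-\eta^2$. ∎

### A.2 Sampling Probabilities

Fix an outcome in $\mathcal E$. The only remaining randomness is the algorithm's sampling, which is independent across categories given the history.

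A history is *regular* if it has these three properties:

- No other site was evaluated until all categories had evaluated $\mathsf S$ and $\mathsf S'$.
- No blocker has evaluated any $\mathsf A_i$ or $\mathsf B_i$.
- Apart from $\mathsf S,\mathsf S'$, the target has evaluated only sites $\mathsf A_i,\mathsf B_i$, and at most one of the two for each $i$.

A blocker's site $\mathsf P_i$ or $\mathsf D_i$ is *open* until that blocker evaluates it. *Stage $i$* and the target's sites $\mathsf A_i,\mathsf B_i$ are open until the target evaluates one of the two. No other site is open.

Define the levels $\ell_i(v)=\omega_i(h+v)$. By construction,
$$\ell_i(-v_2)=\ell_{i+1}(v_2).$$
Let $\pi(\mathsf J,y)$ be the probability, given the history, that the sampled value of site $\mathsf J$ in the category under discussion exceeds $y$. The site is *frequent at $y$* if $\pi\ge e^\beta/C$, and *rare at $y$* if $\pi\le e^{-\beta}/C$.

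**Lemma 5.** The following holds after any regular history.

**(a)** Each site other than $\mathsf S,\mathsf S'$ has sampled score below $K^2$, and each evaluated site has sampled score within $1$ of its true score. Each of these statements fails with probability at most $e^{-K}$.

Suppose also that all categories have evaluated $\mathsf S,\mathsf S'$ and none has evaluated $\mathsf H$. Then:

**(b)** A non-open site other than $\mathsf H$ has a positive sample with probability at most $C^{-6}$. A blocker's sampled score at $\mathsf H$ exceeds $0$ with probability $C^{-3+o(1)}$, and the same holds for exceeding $1$.

**(c)** An open $\mathsf P_i$ is frequent at $\ell_1(v_2)$.

**(d)** An open $\mathsf D_i$ is frequent at $\ell_i(-v_1)$ and rare at $\ell_i(v_1)$. If the blocker has evaluated $\mathsf P_i$, then $\mathsf D_i$ is frequent at $\ell_i(v_0)$ when the blocker is loud, and rare at $\ell_i(-v_0)$ when it is quiet.

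**(e)** An open $\mathsf A_i$ is frequent at $\ell_i(-v_0)$ and rare at $\ell_i(v_0)$. An open $\mathsf B_i$ is rare at $\ell_i(v_2)$, and
$$\frac1{5N}\le\pi(\mathsf B_i,\ell_i(v))\le\frac5N\qquad\text{for }|v|\le v_1.$$

**(f)** If stage $i$ is open, then $\pi(\mathsf B_i,y)\le e^{-\beta}\pi(\mathsf A_i,y)$ for $0\le y\le\ell_i(-v_0)$.

*Proof.* We first remove the noise. The least amplitude is $\omega_K=\exp(-O(L^{4.9}\log^3L))$, so $\sigma/\omega_K\le1/C$.

Fix a category. Let the rows of $V$ be the coefficient vectors of the scores at its distinct evaluated sites. For a blocker, the permitted scores are a triangular transformation of the orthogonal functionals $\xi,\xi',\zeta+\vartheta,u_i,w_i$. For the target, they are a triangular transformation of $\xi,\xi'$ and one of $u_i,b_i$ for each closed stage. These transformations and their inverses have bounded entries. Hence $\|V\|$ and $\|(VV^\top)^{-1}\|$ are $L^{O(1)}$. So is $\|g_c\|$ on $\mathcal E$.

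After averaging repeated observations, the algorithm's posterior for $g_c$ has mean and covariance
$$V^\top(VV^\top+\Sigma)^{-1}(Vg_c+e),\qquad I-V^\top(VV^\top+\Sigma)^{-1}V.$$
Here $\|\Sigma\|\le C^{-2}$, and $\|e\|_\infty\le K/C$ by (E5). The posterior mean and variance of every score are therefore within $C^{-1/2}$ of their values under exact observation.

(a) Scores other than those of $\mathsf S,\mathsf S'$ have posterior mean $O(K)$ and variance at most $3$. An evaluated score has variance at most $C^{-1/2}$ and mean within $C^{-1/2}$ of its true value. The Gaussian tail bound gives the claim.

For the remaining parts, (E1) lets us replace $(\xi/R,\xi'/R)$ by $(1,5)$ for blockers and by $(5,1)$ for the target. This changes each offset by $O(1/L)$, which is $o(v_0)$ and $o(1/z)$.

(b) Evaluated sites have true score at most $-\rho z/13$, so (a) applies to them.

The sites $\mathsf A_i,\mathsf B_i$ of blockers and $\mathsf P_i,\mathsf D_i$ of the target have offset at least $3.7z$. The rest of their score has mean at most $z$ and variance at most $1+o(1)$. They are positive with probability at most $Q(2.6z)\le C^{-6}$.

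The unevaluated site of a closed stage has mean score at most $-\rho z/13$ and standard deviation at most $2\eta=o(1)$. The same bound follows.

For a blocker, $\zeta+\vartheta$ still has law $\mathcal N(0,2)$. Both claims about $\mathsf H$ follow from $Q(\sqrt3z+O(1))=C^{-3+o(1)}$.

(c) We have $\ell_1(v_2)\le K^{-4}$, so a sampled score above $1$ suffices. Whether or not $\mathsf D_i$ has been evaluated, $u_i$ has posterior mean $o(z)$ and variance $1-o(1)$. The probability is at least $Q(z-h+o(z))=C^{-(1-\rho/4)^2+o(1)}$.

(d), (e) Up to an error $O(1/L)$ in the argument of $Q$, the probabilities of exceeding $\ell_i(v)$, for $|v|\le h$, are as follows.

| Open site | Probability |
|---|---|
| $\mathsf A_i$ | $Q(z+v)$ |
| $\mathsf B_i$ | $Q(z'+v/M)$ |
| $\mathsf D_i$, after $\mathsf P_i$ | $Q\big(z+v-\delta(u_{c,i}-a)\big)$ |
| $\mathsf D_i$, before $\mathsf P_i$ | $Q\big((z+v+\delta a)/\sqrt{1+\delta^2}\big)$ |

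By (3), an argument of at most $z-0.9v_0$ makes the site frequent, and one of at least $z+0.9v_0$ makes it rare. We have $\delta|u_{c,i}-a|=o(v_1)$ and $v_2/M\gg v_0$, and the argument in the last row is $z+v+o(1)$. Together with the definitions of loud and quiet, this proves every claim of frequency or rarity.

For $|v|\le v_1$ we have $z|v|/M\le\sqrt2$. Since $e^{\sqrt2}<5$, the two-sided bound for $\mathsf B_i$ follows from (3).

(f) These levels correspond to $-h\le v\le-v_0$. The argument for $\mathsf A_i$ is at least $0.74z$, and the argument for $\mathsf B_i$ exceeds it by at least $0.99v_0$. Now apply (3), using $0.74\cdot0.99\cdot\sqrt2>1$. ∎

### A.3 Proof of Lemma 2 (The Optimum Is Missed)

#### The first $2C$ rounds

Suppose that only copies of $\mathsf S,\mathsf S'$ have been evaluated and that $j\ge1$ copies remain. Their sampled values are independent standard normals, so one exceeds $1$ with probability $1-(1-Q(1))^j$. By Lemma 5(a), all other values are below $1$ except with probability $Cne^{-K}$.

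Thus the first $2C$ rounds evaluate all $2C$ copies with probability at least
$$\prod_{j\ge1}\big(1-(1-Q(1))^j\big)-o(1).$$
The product is a positive absolute constant. We condition on this event.

#### Rounds $2C+1$ to $T_0=Cn$

Let $\tau$ be the first of these rounds in which a non-open site has a positive sample. Put $\tau=T_0+1$ if there is none. Before $\tau$, each round evaluates an open site or a null point, so Lemma 5 applies up to and including round $\tau$. Each category wins with a positive value at most $n$ times before $\tau$.

Let $Y_t\ge0$ be the largest sampled value of the blockers in round $t$.

*A waiting bound.* Fix a category $c$, a level $y\ge0$ and $p>0$. Say that a round *counts* if $c$ has an open site with $\pi(\cdot,y)\ge p$ and no other category's sample exceeds $y$. Then
$$\mathbb P\big(\text{at least }n^2/p\text{ rounds before }\tau\text{ count}\big)\le e^{-n}.\tag{4}$$
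Indeed, whether a round counts is determined by the history and the other categories' samples. Given these, $c$ wins such a round with a positive value with probability at least $p$. It does so at most $n$ times before $\tau$. A Chernoff bound on the first $\lceil n^2/p\rceil$ rounds that count gives (4).

We show that, with probability $1-o(1)$, the following hold before $\tau$:

1. The stages close in the order $1,2,\dots$.
2. If $\bar u_i\ge\Delta$, the target does not evaluate $\mathsf A_i$.
3. If $\bar u_i\le-\Delta$, the target does not evaluate $\mathsf B_i$.

*Step 1: fewer than $n^3N$ copies of $\mathsf D_i$ are evaluated while stage $i$ is open.* By Lemma 5(d), the expected number of rounds in which some open $\mathsf D_i$ exceeds $\ell_i(v_1)$ is at most $T_0e^{-\beta}$. By Markov's inequality, there are at most $N$ such rounds, except with probability $e^{-\beta/2}$.

Every other round that evaluates $\mathsf D_i$ has $Y_t\le\ell_i(v_1)$. If stage $i$ is open, this round counts for the target with $p=1/(5N)$, by Lemma 5(e). By (4), there are fewer than $5n^2N$ of these, except with probability $e^{-n}$. A union bound over $i$ proves the claim.

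*Step 2: properties 1 and 2.* Consider a round before which fewer than $n^3N$ copies of $\mathsf D_i$ have been evaluated. At least $C/2$ copies are open, so Lemma 5(d) gives
$$\mathbb P\big(Y_t\le\ell_i(-v_2)\big)\le\exp(-e^\beta/2).$$
The target's open sites of later stages are rare at this level.

Suppose also that $\bar u_i\ge\Delta$. By (E3), at least $N$ loud blockers still have $\mathsf D_i$ open. Each has a site that is frequent at $\ell_i(v_0)$, namely $\mathsf P_i$ if it is open and $\mathsf D_i$ otherwise. Hence
$$\mathbb P\big(Y_t\le\ell_i(v_0)\big)\le\exp(-Ne^\beta/C)\le\exp(-e^{\beta/2}).$$
An open $\mathsf A_i$ is rare at this level.

By Step 1, these bounds cover every round in which stage $i$ is open. Outside the exceptional event of Step 1, property 1 or 2 therefore fails with probability at most
$$KT_0\big(ne^{-\beta}/C+2\exp(-e^{\beta/2})\big)=o(1).$$

*Step 3: property 3.* Let $\bar u_i\le-\Delta$. The probability that the target evaluates $\mathsf B_i$ before $\tau$ is at most
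$$\mathbb E\sum_t\pi(\mathsf B_i,Y_t),$$
where the sum is over rounds $2C<t\le\min(\tau,T_0)$ in which stage $i$ is open. We split the sum according to $Y_t$.

Rounds with $Y_t>\ell_i(v_2)$ contribute at most $T_0e^{-\beta}/C=ne^{-\beta}$.

For rounds with $Y_t\le\ell_i(-v_0)$, use Lemma 5(f). The quantity $\pi(\mathsf A_i,Y_t)$ is at most the conditional probability that the target wins with a positive value. These rounds contribute at most $(n+1)e^{-\beta}$.

Each remaining round has $\ell_i(-v_0)<Y_t\le\ell_i(v_2)$ and contributes at most $5/N$. Apart from round $\tau$, these rounds are of three kinds.

- *Some blocker has an open site $\mathsf P_j$ for any $j$, or an open $\mathsf D_j$ with $j<i$.* Such sites are frequent at $\ell_i(v_2)$. Sites never reopen, so one blocker has such a site in all these rounds. Each round counts for that blocker unless the target wins it. By (4) and a union bound over blockers, the expected number of these rounds is at most $n^2Ce^{-\beta}+n+T_0Ce^{-n}$.
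- *No such site is open, and $Y_t$ is attained by $\mathsf D_i$ of a quiet blocker or by some $\mathsf D_j$ with $j>i$.* These sites are rare at $\ell_i(-v_0)$. The expected number of these rounds is at most $T_0Ke^{-\beta}$.
- *Otherwise $Y_t$ is attained by $\mathsf D_i$ of a blocker that is not quiet.* Either that site is evaluated or the target wins. By (E3), there are at most $n^{-4}N+n$ such rounds.

The expected total is at most $2n^{-4}N$. So $\mathsf B_i$ is evaluated with probability $O(n^{-4})$, and a union bound over $i$ proves property 3.

*Step 4: the bias.* Suppose that properties 1–3 have held so far and that $j$ stages are closed. Under exact observation, evaluating $\mathsf B_i$ gives $\theta_i$ the posterior mean $-\eta b_{1,i}$, while evaluating $\mathsf A_i$ leaves it at $0$. In both cases this mean is at most $-\eta X_i$. By (E4), the target's posterior mean of $\zeta+\vartheta$ is at most
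$$1+o(1)-\frac{\eta j\sqrt\rho}{4\sqrt K}.\tag{5}$$
Its variance is at most $2$. The target's $\mathsf H$ therefore has a positive sample with probability at most $C^{-3+o(1)}$. With Lemma 5(b), we obtain
$$\mathbb P(\tau\le T_0)\le o(1)+T_0C\big(nC^{-6}+C^{-3+o(1)}\big)=o(1).$$

*Step 5: all stages close.* At most $2CK$ rounds evaluate an open site. While some stage is open, every other round before $\tau$ counts for the target with $y=0$ and $p=e^\beta/C$. By (4), there are fewer than $n^2Ce^{-\beta}\le C$ such rounds, except with probability $e^{-n}$. Since $3C+2CK<T_0$, all stages are closed at time $T_0$ with probability $1-o(1)$.

#### Rounds $T_0+1$ to $T$

Take $j=K$ in (5). As long as the target evaluates no further site, its $\mathsf H$ has a positive sample with probability at most $\exp(-\eta^2\rho K/100)$ per round. This is at most $T^{-2}$, because $\eta^2K\ge L^5\log L$. We may therefore assume that it never happens.

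We may also assume that the conclusions of Lemma 5(a) hold whenever the history is regular, since $TCn\,e^{-K}\to0$. All sites other than $\mathsf H$ then have sampled value below $K^{-2}$.

Consider the rounds up to $C^3$, stopping when some blocker evaluates $\mathsf H$. By Lemma 5(b), all non-open sites other than $\mathsf H$ stay negative, except with probability $nC^{-2}$. The history thus stays regular, and the target evaluates no site.

In each of these rounds, each blocker's sampled score at $\mathsf H$ exceeds $1$ with probability $C^{-3+o(1)}$. When this happens, some blocker evaluates $\mathsf H$. It happens by round $C^3$ with probability $1-o(1)$.

From then on, that blocker's sampled value at $\mathsf H$ exceeds $K^{-2}$, by (E1) and Lemma 5(a). By induction, every later round up to $T$ evaluates $\mathsf H$ in a blocker, and the history stays regular. The target's $\mathsf H$ is never evaluated. ∎

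### A.4 Proof of Theorem 4 (Arbitrary Dependence)

*Separate runs.* For each $c$, generate in advance a GP-UCB run $x_{c,1},\dots,x_{c,T}$ on $f_c$, with its own noise and a fixed tie-breaking rule. The variant evaluates $x_{c,m}$ the $m$-th time it selects $c$. Let $\mu_{c,m}$ and $\sigma_{c,m}$ describe the posterior before that evaluation.

Also draw in advance samples $\tilde f_{c,m,t}$ from this posterior, independently given the runs. The algorithm uses $\tilde f_{c,m,t}$ if category $c$ is at index $m$ in round $t$.

Each run depends only on $f_c$ and its own noise. Hence $f_c$ and $\tilde f_{c,m,t}$ have the same joint law with the first $m-1$ observations of run $c$, whatever the dependence between categories.

*Confidence intervals.* Take a $1/(\lambda T)$-net $\mathcal N_c\subset\mathcal X_c$ of size at most $(1+\lambda T)^d$. Call a function $F$ *$m$-good* if it is $\lambda$-Lipschitz and
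$$|F-\mu_{c,l}|\le\sqrt\Lambda\,\sigma_{c,l}\quad\text{on }\mathcal N_c\cup\{x_{c,l}\},\quad\text{for all }l\le m.$$
Let $G$ be the event that every $f_c$ is $T$-good and every $\tilde f_{c,m,t}$ is $m$-good. Each function fails with probability at most $2q$, so $\mathbb P(G^c)\le4C^{-3}T^{-2}$.

Assumption 1 gives $\mathbb E\max_c\|f_c\|_\infty^2=O(C)$. By Cauchy–Schwarz, $G^c$ contributes $O(1)$ to the regret.

If $F$ is $m$-good and $l\le m$, the UCB rule places both $F(x_{c,l})$ and $\max F$ in the interval
$$\big[\mu_{c,l}(x_{c,l})-\sqrt\Lambda\,\sigma_{c,l}(x_{c,l}),\ \ \mu_{c,l}(x_{c,l})+\sqrt\Lambda\,\sigma_{c,l}(x_{c,l})+1/T\big].$$
Call its length $W_{c,l}$, and put $W=5\sqrt{\Lambda\Gamma}$. The variance bound in Section 2.1 gives
$$\sum_{l\le m}W_{c,l}\le Wm^{(1+\alpha)/2},\qquad\min_{l\le m}W_{c,l}\le Wm^{-(1-\alpha)/2}.\tag{6}$$

*Decomposition.* Let $Z_t$ be the winning sampled maximum in round $t$. The regret of that round is
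$$\big(Z_t-f_{c_t}(x_t)\big)+\big(f^*-Z_t\big).$$
On $G$, the first term is at most $W_{c_t,m}$, where $m$ is the current index of $c_t$. By (6) and concavity, these terms sum to at most $WC^{(1-\alpha)/2}T^{(1+\alpha)/2}$.

Let $c^*$ be the first optimal category. On $G$, if $c^*$ is at index $m$, then (6) bounds the second term by $Wm^{-(1-\alpha)/2}$. This term is positive only if all other categories have sampled maxima below $f^*$. Let $U_m$ be the number of rounds in which this happens while $c^*$ is at index $m$.

*Waiting times.* Condition on all functions and runs. Let $p_{c,m}$ be the conditional probability that $\max\tilde f_{c,m,t}\ge\max f_c$. In each round counted by $U_m$, category $c^*$ is selected with probability at least $p_{c^*,m}$. The conditional mean of $U_m$ is therefore at most
$$\min(T,1/p_{c^*,m})\le\sum_c\min(T,1/p_{c,m}).$$

Now $p_{c,m}$ is the posterior tail probability of $\max f_c$, evaluated at its true value. Hence $\mathbb P(p_{c,m}\le x)\le x$ for all $x\in[0,1]$. Integrating gives $\mathbb EU_m\le C\log(eT)$.

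Split the indices at $m_0=T/(C\log(eT))$. The expected sum of the second terms on $G$ is at most
$$WC\log(eT)\sum_{m\le m_0}m^{-(1-\alpha)/2}+WTm_0^{-(1-\alpha)/2}\le3W\big(C\log(eT)\big)^{(1-\alpha)/2}T^{(1+\alpha)/2}.$$
Adding the first terms and the contribution of $G^c$ proves the theorem. ∎
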